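# A Square-Root Law for the Pareto Frontier of Well-Mixing Bounded-Parameter MDPs with Random Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process (MDP) with interval parameters, a policy can be judged by its worst, average and best case discounted reward. Scheftelowitsch, Buchholz, Hashemi and Hermanns proposed to list all pure policies that are Pareto optimal for these three values in all states. With $n$ states and $m$ actions, their exact algorithm may evaluate $m^n$ policies. The length of the list limits any improvement.

We determine this length, up to a constant factor in the exponent, for dense models with random rewards. Let $m\ge2$ be fixed, and let all transition intervals lie in $[\alpha/n,\beta/n]$ for constants $\alpha>1/2$ and $\beta$. Let the lower, mean and upper rewards be independent and uniform on consecutive unit intervals. For *every* such choice of transition intervals, the frontier has $\exp(\Theta(n\sqrt{1-\gamma}))$ elements with high probability, provided that the discount factor $\gamma$ satisfies $n(1-\gamma)^{3/2}\ge C\log^2 n$. Equally many policies are needed to approximate the frontier within a small additive constant.

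The upper bound holds in expectation, up to a polynomial factor, for every discount factor and every well-mixing model whose rewards carry independent noise of bounded density. An example in which only transitions are uncertain shows that its exponent is also tight in the number of actions and in the noise level.

## 1 Introduction

The parameters of an MDP are often known only up to intervals. Bounded-parameter MDPs [7] describe this situation and assign to each policy a worst case and a best case value vector. Scheftelowitsch, Buchholz, Hashemi and Hermanns [18] add the value vector of an average MDP and optimize all three together. They discard a policy only if another one is at least as good in each scenario *and in each state*, and better somewhere. The remaining pure policies form the Pareto frontier.

The exact algorithm of [18] has worst case complexity $O(m^n)$. The authors expect the frontier of most non-trivial models to be too large to list, and therefore propose to compute a representative subset. This raises two questions. How large is the frontier when the numbers in the model are not specially tuned? How much smaller can a representative subset be?

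Two effects compete. A trade-off in a single state is visible in the value of that state, and many such trade-offs should produce exponentially many optimal policies. On the other hand, if the process mixes well and the horizon is long, an improvement anywhere benefits every state and can pay for a local loss. We show that the balance is governed by the square root of the horizon $1/(1-\gamma)$.

**Related work.** Hardness results for pure policies in multi-objective MDPs, and for MDPs with uncertain parameters, are given in [6] and [17]. Examples with exponentially many non-dominated value vectors are discussed in [10]. The frontier for randomized policies and a fixed initial distribution is described in [8]. These works concern worst case instances or geometry.

For a fixed number of linear objectives with independently perturbed coefficients, the expected number of Pareto optima is polynomial. This was shown for two objectives by Beier and Vöcking [2], and for more by Röglin and Teng [16], with improvements in [11, 5] and lower bounds in [4]. The degree of the polynomial grows with the number of objectives. The frontier of [18] has $3n$ objectives, which depend nonlinearly on the policy and share their random inputs, so these bounds do not apply. We know of no earlier estimate of its size under random rewards.

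Several of our tools are borrowed. That $k$ nearly tied decisions out of $n$ cost about $k^2/n$ in total is familiar from random knapsack problems [9]. The lower bound uses sampling in the way it is used for dense optimization problems [1]. The upper bound combines the idea of isolation [12, 3, 16] with Pajor's counting lemma [14], applied to a multi-valued notion of shattering [13].

**Our Contribution.** We prove three results.

1. For every dense system of transition intervals with $\alpha>1/2$, uniform random rewards force $\exp(\Omega(n\sqrt{1-\gamma}))$ Pareto optimal policies with high probability. The same bound holds for every approximation of the frontier within a small additive constant. This requires a fixed number of actions and a horizon of at most $c\,(n/\log^2n)^{2/3}$ (Theorem 1).
2. For every well-mixing model and every $\gamma$, reward noise of density at most $\varphi$ limits the expected size of the frontier to $\mathrm{poly}(n,m,\varphi)\cdot\exp(O(n\sqrt{m\varphi(1-\gamma)}))$ (Theorem 3).
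3. A model with exact rewards and uncertain transitions attains this exponent, up to a constant factor, for $\varphi\ge4$ and $4/n^2\le m\varphi(1-\gamma)\le1$ (Theorem 5).

The lower bounds apply to the running time of every algorithm that lists the frontier. The upper bound concerns the size of the frontier; we do not give an algorithm that attains it.

## 2 Mathematical Preliminaries

Inequalities between vectors are componentwise. For $u\in\mathbb R^n$ we write $\langle u\rangle=\frac1n\sum_su_s$ and $\mathrm{sp}(u)=\max_su_s-\min_su_s$.

**Definition 1 (Stochastic bounded-parameter MDP [18]).** An SBMDP has states $S=[n]$, actions $A=[m]$ with $m\ge2$, and a discount factor $\gamma\in(0,1)$. Every pair $x=(s,a)$ has reward bounds $r_\downarrow(x)\le r_\uparrow(x)$ and vectors of transition bounds $p_\downarrow(x)\le p_\uparrow(x)$. A probability vector between these bounds is an *admissible row* for $x$. A distribution on the parameters specifies a mean reward $r_{\rm av}(x)$ between the reward bounds and an admissible mean row $p_{\rm av}(x)$.

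Only the means of the distribution will matter. For a *scenario* $j\in\{\downarrow,{\rm av},\uparrow\}$, let $T^j_x(u)$ be, respectively, the minimum of $p\cdot u$ over admissible rows, the number $p_{\rm av}(x)\cdot u$, and the maximum of $p\cdot u$. All policies are pure, that is, maps $\pi:S\to A$. Their value vectors solve
$$v_j^\pi(s)=r_j(s,\pi(s))+\gamma\,T^j_{s,\pi(s)}(v_j^\pi).$$

**Definition 2 (Pareto optimality).** A policy $\pi'$ *dominates* $\pi$ if $v_j^{\pi'}\ge v_j^\pi$ for all $j$, with strict inequality in some component. The set of non-dominated policies is $\mathcal P_{\rm Pareto}$. A set of policies is a *$\delta$-cover* if for every $\pi$ it contains a $\pi'$ with $v_j^{\pi'}\ge v_j^\pi-\delta$ for all $j$.

In particular, $\mathcal P_{\rm Pareto}$ is a $0$-cover. We summarize a value vector by its *mean reward rate*
$$J_j(\pi)=(1-\gamma)\langle v_j^\pi\rangle .$$
The *occupancy* of a stochastic matrix $P$ is the probability vector $\mu_P=\frac{1-\gamma}{n}\mathbf 1^\top(I-\gamma P)^{-1}$. A matrix is admissible for $\pi$ if its row $s$ is admissible for $(s,\pi(s))$.

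By [7], $v_\downarrow^\pi$ is the componentwise minimum of $(I-\gamma P)^{-1}r^\pi_\downarrow$ over the admissible matrices, and one matrix attains it in all states. Hence $J_\downarrow(\pi)=\min_P\mu_P\cdot r_\downarrow^\pi$. The same holds for the best case with a maximum.

**Definition 3 (Dense and mixing models).** An SBMDP is *$(\alpha,\beta)$-dense* if all transition bounds lie in $[\alpha/n,\beta/n]$. It is *$(\alpha,B)$-mixing* if every admissible matrix $P$ of every policy satisfies
$$\mu_P\ge\alpha/n\qquad\text{and}\qquad \mathrm{sp}\big((I-\gamma P)^{-1}r\big)\le B\quad\text{for all }r\in[0,1]^n .$$
We call a family of models *well-mixing* if $\alpha>0$ and $B$ are constants.

Suppose that all lower transition bounds are at least $\alpha/n$. Then any two admissible rows, even for different pairs, satisfy
$$|p\cdot u-p'\cdot u|\le(1-\alpha)\,\mathrm{sp}(u). \tag{1}$$
Together with $\mu_P=\frac{1-\gamma}n\mathbf 1^\top+\gamma\mu_PP$, this shows that the model is $(\alpha,1/\alpha)$-mixing. Sparse models can be mixing as well: if all entries of $P^k$ are at least $a/n$ for every admissible $P$, the model is $(a\gamma^k,k/a)$-mixing.

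**Definition 4 (Random rewards).** The transition data are fixed first, and the reward triples of different pairs $x$ are then drawn independently.

- The rewards are *uniform* if $r_\downarrow(x)$, $r_{\rm av}(x)$ and $r_\uparrow(x)$ are independent and uniform on $[0,1]$, $[1,2]$ and $[2,3]$.
- They are *$\varphi$-smooth* if two conditions hold. In each scenario, all rewards lie in a fixed interval of length one. Given the differences $r_{\rm av}(x)-r_\downarrow(x)$ and $r_\uparrow(x)-r_{\rm av}(x)$, the reward $r_{\rm av}(x)$ has a density bounded by a function $\varphi_x$ of these differences, with $\mathbb E\,\varphi_x\le\varphi$.

Exact rewards $r_\downarrow=r_{\rm av}=r_\uparrow\in[0,1]$ with densities at most $\varphi$ are $\varphi$-smooth. Uniform rewards are $3$-smooth. Indeed, in that case $\varphi_x=1/(1-R)$, where $R$ is the range of three independent uniform variables on $[0,1]$ and has density $6R(1-R)$.

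Adding a constant to all rewards of one scenario changes neither dominance nor covers. In the proofs we therefore shift the rewards of every scenario into $[0,1]$.

## 3 Counting the Optimal Policies

Our first result holds for every dense system of transition intervals. The proofs of all numbered results are in the appendix.

**Theorem 1.** *Fix $m\ge2$, $\alpha\in(1/2,1]$ and $\beta\ge1$. There are $c,C,\delta>0$, depending only on these numbers, with the following property. Consider any $(\alpha,\beta)$-dense SBMDP with uniform rewards, $n\ge2$ and*
$$n(1-\gamma)^{3/2}\ge C\log^2n .$$
*With probability at least $1-\exp(-cn\sqrt{1-\gamma})$, every $\delta$-cover contains at least $\exp(cn\sqrt{1-\gamma})$ policies. In particular, so does $\mathcal P_{\rm Pareto}$.*

The square root arises as follows. Start from a policy that maximizes $J_\downarrow+J_{\rm av}$. In about $\varepsilon n$ states, two actions trade the worst case against the average case by a constant amount, yet contribute equally to this sum up to $\varepsilon/n$. Choosing freely between them lowers the sum by $O(\varepsilon^2)$.

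A policy that dominates such a choice can therefore gain only $O(\varepsilon^2/(1-\gamma))$ in mean value. If $\varepsilon$ is a small multiple of $\sqrt{1-\gamma}$, this gain cannot pay for reversing even one of the choices. The main work is to justify this picture although the worst case transitions react to the policy and the maximizer depends on all rewards.

For the converse we count nearly optimal policies. The next lemma does not require the objective to be linear.

**Lemma 2.** *Let the rewards be $\varphi$-smooth. For every policy $\pi$, let $F(\pi)$ be a continuous function of the $n$ reward triples that $\pi$ uses. Assume that raising one of these triples by $(y,y,y)$, with $y\ge0$, raises $F(\pi)$ by at least $\alpha y/n$. Then for every $\Delta>0$,*
$$\mathbb E\,\big|\{\pi:F(\pi)\ge\max F-\Delta\}\big|\le\exp\Big(2n\sqrt{8m\varphi\Delta/\alpha}\Big).$$

In a mixing model, every Pareto optimal policy nearly maximizes one of polynomially many such functions. This gives the upper bound.

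**Theorem 3.** *Every $(\alpha,B)$-mixing SBMDP with $\varphi$-smooth rewards satisfies*
$$\mathbb E\,|\mathcal P_{\rm Pareto}|\le 3\Big(\frac{201\,n^2m\varphi}{\alpha}\Big)^2\exp\Big(10\,n\sqrt{m\varphi B(1-\gamma)/\alpha}\Big).$$

For fixed $m,\varphi,\alpha,B$, the expected size is thus polynomial once the horizon is of order $n^2/\log^2n$. For shorter horizons, the two theorems combine as follows.

**Corollary 4.** *Under the assumptions of Theorem 1, with probability $1-\exp(-\Omega(n\sqrt{1-\gamma}))$, both the Pareto frontier and the smallest $\delta$-cover have size*
$$\exp\big(\Theta(n\sqrt{1-\gamma})\big).$$

The constant $\delta$ cannot be replaced by a large one. Following [15], partition the pairs $(J_\downarrow,J_{\rm av})$ into squares of side $1-\gamma$, and keep from each occupied square a policy with the largest $J_\uparrow$. In an $(\alpha,B)$-mixing model this is a $(2B+1)$-cover of size $O((1-\gamma)^{-2})$. So a small representative subset exists at one constant accuracy, while at another its logarithmic size is of the same order as that of the whole frontier.

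## 4 The Model of Safe and Risky Actions

Theorem 1 uses reward intervals and restricts the horizon. We now give a model in which every trade-off is caused by uncertain transitions, and which covers horizons up to order $n^2m\varphi$.

There are two special states $\top,\bot$ and $n-2$ ordinary states, where $n\ge4$. Every action moves to a uniformly random state with probability $1/2$. In addition, it moves to $\top$ with probability $z/2$ and to $\bot$ with probability $(1-z)/2$. There are two types of action:

- For a *safe* action, $z=1/2$.
- For a *risky* action, $z\in[0,1]$ is uncertain, with mean $1/2$.

An ordinary state has $\lfloor m/2\rfloor$ safe and $\lceil m/2\rceil$ risky actions. All actions of the special states are safe.

Let $\varphi\ge4$. Rewards are exact and independent. They are uniform on $[1-1/\varphi,1]$ in $\top$ and uniform on $[0,1/\varphi]$ elsewhere. The model is $(1/2,2)$-mixing and its rewards are $\varphi$-smooth.

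**Theorem 5.** *Let $L=n\sqrt{m\varphi(1-\gamma)}$ and assume $2\le L\le n$. With probability at least $1-e^{-L/1024}$, this model has at least $2^{L/256}$ Pareto optimal policies.*

Theorem 3 bounds the expected number by $O((n^2m\varphi)^2)\,e^{20L}$. Its exponent is therefore optimal up to a constant factor, jointly in $n$, $m$, $\varphi$ and $\gamma$, throughout this range.

**Role of the assumptions.** Noise and mixing are both needed in Theorem 3. Suppose that $m=2$ and all ordinary rewards are equal. Then the argument for Theorem 5 applies to all ordinary states at once, and gives $2^{n-2}$ Pareto optimal policies for every $\gamma$.

The same count results if we keep the noise, with $\varphi>16$ and $\gamma\ge1/2$, but replace the uniform move by a fair move to $\top$ or $\bot$. No ordinary state is then ever entered, so its trade-off affects no other state.

**Comparison to the algorithms of [18].** Call a policy *reduced* if in each state it uses the most rewarding action of the type it selects. There are $2^{n-2}$ reduced policies. For $\varphi>16$ and $\gamma\ge1/2$, changing the type in one state improves one extreme scenario and worsens the other, by (7) below.

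Hence every reduced policy is a fixed point of the improvement operator *popt* of [18]. The exact algorithm of [18], started at a reduced policy, evaluates all of them. For fixed $m$ and $\varphi$ with $m\varphi(1-\gamma)\le10^{-3}$, the expected fraction of them that is Pareto optimal is exponentially small in $n$.

## 5 Conclusions

For the dense models of Theorem 1, the logarithm of the size of the pure Pareto frontier has order $n\sqrt{1-\gamma}$, whatever the transition intervals are. At a fixed discount factor, no algorithm can list the frontier, or a sufficiently accurate subset of it, in subexponential time, even when the rewards are random. At long horizons the frontier is nevertheless far smaller than the policy space, and this holds for all well-mixing models with smooth rewards.

Two questions remain open. One is whether the frontier of a dense model can be listed in expected time $\exp(O(n\sqrt{1-\gamma}))$. The other is whether Theorem 1 extends to all $\alpha>0$ and to horizons between $n^{2/3}$ and $n^2$.

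## Appendix A: Proofs

We use two standard estimates.

- *Hoeffding's inequality.* The mean of $N$ independent variables in $[-b,b]$ deviates from its expectation by more than $y$ with probability at most $2e^{-Ny^2/(2b^2)}$.
- *Chernoff's bounds.* Let $Z$ be a sum of independent indicators. If $\mathbb EZ\ge M$, then $\Pr[Z<M/2]\le e^{-M/8}$. If $\mathbb EZ\le M$, then $\Pr[Z>2M]\le e^{-M/3}$.

### A.1 Proof of Theorem 1

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m,\alpha,\beta$. Put
$$\ell=2-\frac1\alpha>0,\qquad d=\frac{\alpha\ell}{16\beta},\qquad c_0=\frac{\alpha d}{\beta},\qquad\varepsilon=\frac{c_0}{4}\sqrt{1-\gamma}.$$
For large enough $C$, the hypothesis gives $1/\varepsilon\le n$.

Only the scenarios $\downarrow$ and ${\rm av}$ are used. The latter is the worst case for the degenerate intervals $[p_{\rm av},p_{\rm av}]$. We therefore treat both at once, and omit the index $j$ where possible.

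**Two facts about $T_x$.** If $p$ and $p'$ are minimizing rows for $u$ and $u'$, then
$$p'\cdot(u'-u)\le T_x(u')-T_x(u)\le p\cdot(u'-u).$$
Since the admissible rows form a convex set,
$$T_x(u')-T_x(u)=\tilde p\cdot(u'-u)\quad\text{for some admissible row }\tilde p. \tag{2}$$

Let $\psi_{x,t}(y)$ be the minimum of $p_t\,y$ over all $p_t$ in the interval for the transition from $x$ to $t$. This function has slopes in $[\alpha/n,\beta/n]$ and is linear on each side of $0$. Linear programming duality for the constraint $\sum_tp_t=1$ gives
$$T_x(u)=\max_\lambda\Big(\lambda+\sum_t\psi_{x,t}(u_t-\lambda)\Big). \tag{3}$$
A maximizer exists in $[\min u,\max u]$. If $p$ is a minimizing row and $\lambda$ is a maximizer, then $\psi_{x,t}(u_t-\lambda)=p_t(u_t-\lambda)$ for every $t$. Thus $p_t$ is the slope of $\psi_{x,t}$ at $u_t-\lambda$ whenever $u_t\ne\lambda$.

**Profiles.** Given $u\in[0,1/\alpha]^n$, a policy $\pi$, a probability vector $\mu$ and $\lambda\in[0,3]^n$, define
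$$f(t,a)=\gamma T_{t,a}(u),\qquad \Phi_t(y)=(1-\gamma)y+\gamma n\sum_s\mu_s\,\psi_{(s,\pi(s)),t}(y-\lambda_s).$$
A *profile* consists of such a pair $(f_j,\Phi_j)$ for each of the two scenarios. The set of profiles does not depend on the rewards.

Every $\Phi_t$ has slopes in $[\alpha,\beta]$. Moreover $f\in[0,2]$, and (1) gives $|f(t,a)-f(t,a')|\le1-\ell$.

A profile and the rewards together determine *action values* and *scores*:
$$q_j(t,a)=r_j(t,a)+f_j(t,a)\in[0,3],\qquad \sigma(t,a)=\sum_{j\in\{\downarrow,{\rm av}\}}\Phi_{j,t}\big(q_j(t,a)\big).$$
Call a state $t$ *balanced* if the following three conditions hold:

- Action $1$ has the largest $q_\downarrow(t,\cdot)$, by a margin of at least $c_0/2$.
- Action $2$ has the largest $q_{\rm av}(t,\cdot)$, by a margin of at least $c_0/2$.
- The scores of both actions are within $9\beta\varepsilon$ of $\max_a\sigma(t,a)$.

**Lemma 6.** *With probability $1-e^{-\Omega(\varepsilon n)}$, the following hold for all profiles simultaneously.*

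*(a) There are $\Omega(\varepsilon n)$ balanced states.*

*(b) In each of the two scenarios, every interval of length $\varepsilon$ contains $q(t,a)$ for at most $8m\varepsilon n$ pairs $(t,a)$.*

*Proof.* We treat a fixed profile first, then construct a finite net of profiles, and finally take a union bound.

*A fixed profile.* Fix a state $t$. Its $2m$ action values are independent and uniform on unit intervals. In each scenario, the $m$ intervals share a subinterval of length $\ell$. We choose the origin so that this subinterval is $[0,\ell]$. Consider the following event.

- All action values of the actions $a\ge3$ lie in $[0,\ell/4]$.
- The values $y=q_\downarrow(t,2)$ and $y'=q_{\rm av}(t,2)$ lie in $[\ell/2,3\ell/4]$.
- We have $q_\downarrow(t,1)=y+h$ with $h\in[d,2d]$.
- We have $q_{\rm av}(t,1)\in[y'-h'-\varepsilon\ell/16,\;y'-h']$, where $h'$ is defined by
$$\Phi_{{\rm av},t}(y')-\Phi_{{\rm av},t}(y'-h')=\Phi_{\downarrow,t}(y+h)-\Phi_{\downarrow,t}(y).$$

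The slope bounds give $c_0\le h'\le\ell/8$. Hence all prescribed ranges lie in $[0,\ell]$, and the event has probability
$$(\ell/4)^{2m-2}\,d\,\varepsilon\ell/16=\Omega(\varepsilon).$$
On this event both margins are at least $c_0$, and the scores of actions $1$ and $2$ are within $\beta\varepsilon$ of the maximum. The events of different states are independent. So $\Omega(\varepsilon n)$ of them occur, except with probability $e^{-\Omega(\varepsilon n)}$.

Next, divide the real line into half-open cells of length $\varepsilon$. In each scenario, the expected number of action values in a cell is at most $m\varepsilon n$. So no cell contains more than $2m\varepsilon n$ of them, except with probability $O(1/\varepsilon)\,e^{-\Omega(\varepsilon n)}$.

*A net.* We claim that there is a set of $\exp(O(\varepsilon^{-2}\log^2n))$ profiles such that every profile is within $\varepsilon$ of one of them. The distance is taken over all numbers $f_j(t,a)$ and all $\Phi_{j,t}(y)$ with $y\in[0,3]$.

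For $\lambda\in[0,2]$, the sum in (3) is the expectation of the bounded quantity $n\psi_{x,t}(u_t-\lambda)$ for a uniformly random $t$. This quantity is $\beta$-Lipschitz in $\lambda$ and in $u_t$. Apply Hoeffding's inequality with a union bound over all $x$ and a grid of $O(1/\varepsilon)$ values of $\lambda$. It shows that some list of $N=O(\varepsilon^{-2}\log n)$ states estimates the sum within $\varepsilon/4$, for all $x$ and all $\lambda\in[0,2]$.

Record these states and their values $u_t$, rounded to multiples of $\varepsilon/(4\beta)$. By (3), the record determines $f$ within $\varepsilon/2$.

The sum in $\Phi_t(y)$ is likewise an expectation, now with $s$ drawn from $\mu$. The same argument, with a union bound over $t$ and a grid of values $y$, gives $N$ triples $(s,\pi(s),\text{rounded }\lambda_s)$ that determine all $\Phi_t$ on $[0,3]$ within $\varepsilon/2$.

For both scenarios together there are $n^{O(N)}$ possible records. Choose one profile for each record that occurs. This proves the claim.

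*The union bound.* If $C$ is large enough, $\varepsilon n$ exceeds any prescribed constant multiple of $\varepsilon^{-2}\log^2n$. The conclusions for a fixed profile then hold on the whole net with probability $1-e^{-\Omega(\varepsilon n)}$.

Passing from a net profile to a profile within $\varepsilon$ changes action values by at most $\varepsilon$ and scores by at most $2(\beta+1)\varepsilon$. Since $2\varepsilon\le c_0/2$ and $\beta+4(\beta+1)\le9\beta$, statement (a) follows. An interval of length $3\varepsilon$ meets at most four cells, which gives (b). ∎

From now on we assume the conclusions of Lemma 6. Let $\pi^*$ maximize $F=J_\downarrow+J_{\rm av}$. In each of the two scenarios, put
$$v=v^{\pi^*},\qquad u=v-\min v,\qquad w=v-\gamma\min v .$$
Then $u\in[0,1/\alpha]^n$ and $w_s=r(s,\pi^*(s))+\gamma T_{s,\pi^*(s)}(u)\in[0,3]$.

For every pair $x$, choose a minimizing row $p_x$ for $w$ and a maximizer $\lambda_x\in[0,3]$ in (3) for $w$. Let $P$ have the rows $p_{s,\pi^*(s)}$, and let $\mu=\mu_P$. We use the profile given by $u$, $\pi^*$, $\mu$ and $(\lambda_{s,\pi^*(s)})_s$. For this profile, $q(s,\pi^*(s))=w_s$.

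**Lemma 7.** *Let $\pi$ agree with $\pi^*$ outside a set $X$ of $\kappa n$ states, where $\kappa\le\varepsilon$. Then*
$$F(\pi)-F(\pi^*)\ge\frac1n\sum_{t\in X}\big(\sigma(t,\pi(t))-\sigma(t,\pi^*(t))\big)-O(\varepsilon\kappa). \tag{4}$$
*Moreover, in each of the two scenarios there is a number $e_0$ such that*
$$T_x(v^\pi)-T_x(v)=e_0+O(\kappa)\quad\text{for all }x. \tag{5}$$

*Proof.* Fix a scenario. Write $v^\pi-v=g+e$, where
$$g_s=q(s,\pi(s))-w_s,\qquad e_s=\gamma\big(T_{s,\pi(s)}(v^\pi)-T_{s,\pi(s)}(v)\big).$$
The vector $g$ vanishes outside $X$, and $|g_s|\le3$. Hence $|p\cdot g|\le3\beta\kappa$ for every admissible row $p$.

By (2), $e=\gamma\tilde P(g+e)$ for an admissible matrix $\tilde P$. Then (1) gives $\mathrm{sp}(e)\le6\beta\kappa+(1-\alpha)\mathrm{sp}(e)$. Thus
$$e=e_0\mathbf 1+e'\quad\text{with}\quad 0\le e'\le12\beta\kappa .$$
Another application of (2) gives (5).

For any pair $x$, put
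$$b_x=\sum_{t\in X}\big(\psi_{x,t}(w_t+g_t-\lambda_x)-\psi_{x,t}(w_t-\lambda_x)\big),$$
so that $|b_x|\le3\beta\kappa$. We have $T_x(v^\pi)-T_x(v)=T_x(w+g+e)-T_x(w)$. Bound the first term from below by choosing $\lambda=\lambda_x+e_0$ in (3). This gives
$$T_x(v^\pi)-T_x(v)\ge e_0+b_x+\sum_t\big(\psi_{x,t}(w_t+g_t+e'_t-\lambda_x)-\psi_{x,t}(w_t+g_t-\lambda_x)\big).$$

The term for $t$ equals $p_{x,t}e'_t$ unless $t\in X$ or $|w_t-\lambda_x|\le12\beta\kappa$. By Lemma 6(b) there are $O(\varepsilon n)$ exceptional states $t$. For each of them, the term differs from $p_{x,t}e'_t$ by $O(\kappa/n)$. Therefore
$$T_x(v^\pi)-T_x(v)\ge p_x\cdot e+b_x-O(\varepsilon\kappa).$$

Let $P'$ have the rows $p_{s,\pi(s)}$, and let $\mu'=\mu_{P'}$. The last inequality yields
$$\big((I-\gamma P')e\big)_s\ge\gamma b_{s,\pi(s)}-O(\varepsilon\kappa).$$
Multiplying by $\mu'$, we obtain
$$(1-\gamma)\langle e\rangle\ge\gamma\sum_s\mu'_s\,b_{s,\pi(s)}-O(\varepsilon\kappa). \tag{6}$$

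We now compare $\mu'$ with $\mu$. The matrices $P$ and $P'$ differ only in the rows of $X$, and $\sum_{s\in X}\mu_s\le\beta\kappa$. Moreover,
$$\mu'-\mu=\gamma(\mu'-\mu)P'+\gamma\mu(P'-P).$$
Since all entries of $P'$ are at least $\alpha/n$, it contracts row vectors of sum zero by the factor $1-\alpha$ in the $\ell_1$ norm. Hence $\|\mu'-\mu\|_1\le4\beta\kappa$.

The sum in (6) therefore differs from $\sum_s\mu_sb_{s,\pi^*(s)}$ by $O(\kappa^2)$. Consequently
$$J(\pi)-J(\pi^*)=(1-\gamma)\langle g+e\rangle\ge\frac1n\sum_{t\in X}\big(\Phi_t(w_t+g_t)-\Phi_t(w_t)\big)-O(\varepsilon\kappa).$$
Adding the two scenarios gives (4). ∎

*Proof of Theorem 1.* Let $X$ consist of $\kappa n=\lfloor c_1\varepsilon n\rfloor$ balanced states, for a small constant $c_1>0$. Consider the $2^{|X|}$ policies $\pi$ that choose action $1$ or $2$ on $X$ and agree with $\pi^*$ elsewhere. By (4), each satisfies $F(\pi)\ge F(\pi^*)-O(\varepsilon\kappa)$.

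Suppose that a policy $\pi'$ satisfies $D_j:=v_j^{\pi'}-v_j^\pi+\delta\ge0$ in both scenarios. We show that $\pi'$ agrees with $\pi$ on $X$. Since $F(\pi')\le F(\pi^*)$,
$$\langle D_\downarrow\rangle+\langle D_{\rm av}\rangle\le\frac{O(\varepsilon\kappa)}{1-\gamma}+2\delta=O(c_1+\delta).$$
By (2) and $D\ge0$, in each scenario and for all $x$,
$$T_x(v^{\pi'})-T_x(v^\pi)\le\beta\langle D\rangle=O(c_1+\delta).$$
Combining this with (5), we get for every state $t$ and both scenarios
$$-\delta\le v^{\pi'}(t)-v^\pi(t)\le q(t,\pi'(t))-q(t,\pi(t))+O(c_1+\delta).$$

Choose $c_1$ and $\delta$ so small that this implies $q(t,\pi'(t))>q(t,\pi(t))-c_0/2$. For $t\in X$, the action $\pi(t)$ has the largest action value in one of the two scenarios, by a margin of at least $c_0/2$. Hence $\pi'(t)=\pi(t)$.

A $\delta$-cover therefore needs a different element for each of the $2^{|X|}$ policies. Finally, $|X|=\Omega(n\sqrt{1-\gamma})$ when $C$ is large enough. ∎

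### A.2 Proofs of Lemma 2, Theorem 3 and Corollary 4

*Proof of Lemma 2.* A *partial policy* is a pair $(Y,b)$ with $Y\subseteq S$ and $b:Y\to A$. A family $\mathcal F$ of policies *shatters* $(Y,b)$ if for every $Z\subseteq Y$ there is a $\pi\in\mathcal F$ with
$$\{s\in Y:\pi(s)=b(s)\}=Z .$$

We first show that $\mathcal F$ shatters at least $|\mathcal F|$ partial policies, by induction on $n$. The case $n=0$ is trivial. For $n\ge1$, let $\mathcal F_a$ consist of the members with $\pi(n)=a$, restricted to $[n-1]$.

Suppose that a partial policy on $[n-1]$ is shattered by exactly $i\ge1$ of the families $\mathcal F_a$. Then $\mathcal F$ shatters it. If $i\ge2$, then $\mathcal F$ also shatters its extension by $b(n)=a$, for each of these $i$ actions. In both cases it accounts for at least $i$ partial policies shattered by $\mathcal F$. By induction the total is at least $\sum_a|\mathcal F_a|=|\mathcal F|$.

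Now let $\mathcal F=\{\pi:F(\pi)\ge\max F-\Delta\}$, and fix $(Y,b)$ with $|Y|=k$. Condition on the differences within all reward triples, and on all triples except those of the pairs $(s,b(s))$ with $s\in Y$. The remaining randomness is the vector $h=(r_{\rm av}(s,b(s)))_{s\in Y}$, whose density is at most $\prod_{s\in Y}\varphi_{s,b(s)}$.

For $Z\subseteq Y$, let $M_Z(h)$ be the maximum of $F$ over the policies that agree with $b$ exactly on $Z$. It depends only on the coordinates of $h$ in $Z$, and grows at rate at least $\alpha/n$ in each of them. In particular, $M_\emptyset$ is a constant. If $(Y,b)$ is shattered, then $|M_Z(h)-M_\emptyset|\le\Delta$ for every $Z$.

Suppose that this holds at both $h$ and $h'$. Taking $Z=\{s:h'_s>h_s\}$ gives
$$\frac\alpha n\sum_{s\in Z}(h'_s-h_s)\le M_Z(h')-M_Z(h)\le2\Delta .$$
Exchanging $h$ and $h'$, we conclude that $\|h-h'\|_1\le4n\Delta/\alpha$.

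So the shattering event is contained in an $\ell_1$ ball of volume $(8n\Delta/\alpha)^k/k!$. The numbers $\varphi_x$ are independent with means at most $\varphi$. The unconditional probability of the event is therefore at most $(8n\varphi\Delta/\alpha)^k/k!$.

There are at most $(nm)^k/k!$ partial policies with $|Y|=k$. With $y=n\sqrt{8m\varphi\Delta/\alpha}$, we obtain
$$\mathbb E|\mathcal F|\le\sum_{k\ge0}\Big(\frac{y^k}{k!}\Big)^2\le e^{2y}. \qquad∎$$

*Proof of Theorem 3.* Let
$$\eta=B(1-\gamma)+\frac{\alpha}{100\,n^2m\varphi}.$$
All mean reward rates lie in $[0,1]$. For $\theta\in(\eta\mathbb Z\cap[0,1])^3$, define
$$F_\theta(\pi)=\min_j\big(J_j(\pi)-\theta_j\big).$$
Each $J_j(\pi)$ is a minimum or maximum of expressions $\mu_P\cdot r_j^\pi$ with $\mu_P\ge\alpha/n$. So $F_\theta$ satisfies the assumptions of Lemma 2.

Let $\pi$ be Pareto optimal, and obtain $\theta$ by rounding each $J_j(\pi)$ down to a multiple of $\eta$. Then $F_\theta(\pi)\ge0$.

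Every entry of a value vector is within $B$ of its mean. A policy $\pi'$ with $J_j(\pi')>J_j(\pi)+2B(1-\gamma)$ for all $j$ would therefore dominate $\pi$. Hence $F_\theta(\pi')\le3\eta$ for all $\pi'$, and $\pi$ is within $3\eta$ of maximizing $F_\theta$.

The set of these near-maximizers depends only on $\theta_\downarrow-\theta_{\rm av}$ and $\theta_\uparrow-\theta_{\rm av}$. The number of possibilities is at most
$$(2/\eta+1)^2\le(201n^2m\varphi/\alpha)^2 .$$
By Lemma 2 with $\Delta=3\eta$, each set has expected size at most
$$\exp\big(10n\sqrt{m\varphi\eta/\alpha}\big)\le\exp\big(1+10n\sqrt{m\varphi B(1-\gamma)/\alpha}\big).$$
Summing over the possibilities proves the theorem. ∎

*Proof of Corollary 4.* The lower bounds are Theorem 1. The model is $(\alpha,1/\alpha)$-mixing and its rewards are $3$-smooth. The hypothesis implies $n\sqrt{1-\gamma}=\Omega(n^{2/3})$, so the polynomial factor in Theorem 3 can be absorbed into the exponent. Markov's inequality gives the upper bound for the frontier, which is itself a $\delta$-cover. ∎

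### A.3 Proof of Theorem 5

Raising a reward while keeping the transition intervals improves every scenario. Hence, almost surely, all Pareto optimal policies are reduced. We consider only reduced policies, and these agree on $\top$ and $\bot$.

Let $\nu$ be the transition row of a safe action. Both special states use it. So in every scenario, $v(\top)-v(\bot)$ equals the difference $G\ge1/2$ of their rewards.

A risky action is therefore equivalent to an action with row $\nu$ whose reward is changed by $-\gamma G/4$, $0$ and $\gamma G/4$ in the worst, average and best case. Denote the modified rewards by $\tilde r_j$. Then
$$v_j^\pi(s)=\tilde r_j^\pi(s)+\frac{\gamma}{1-\gamma}\,\nu\cdot\tilde r_j^\pi,\qquad \tilde r^\pi_\downarrow+\tilde r^\pi_\uparrow=2\tilde r^\pi_{\rm av}. \tag{7}$$

Put $\xi=\frac1{16}\sqrt{(1-\gamma)/(m\varphi)}$. The assumptions imply
$$\gamma\ge\frac78,\qquad \xi\le\frac{\gamma}{16},\qquad m\varphi\xi\le\frac1{16},\qquad L\xi=\frac{n(1-\gamma)}{16}.$$

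Call an ordinary state *close* if its best safe and best risky rewards differ by at most $\xi$. The two largest of its $m$ rewards differ by at most $\xi$ with probability $1-(1-\varphi\xi)^m\ge0.6\,m\varphi\xi$. Independently of this, they belong to different types with probability at least $1/2$.

The expected number of close states is thus at least $0.3(n-2)m\varphi\xi\ge L/128$. With probability at least $1-e^{-L/1024}$, there is a set $X$ of $k=\lceil L/256\rceil$ close states. Note that $k<L$.

Consider the $2^k$ reduced policies $\pi$ that choose either type on $X$ and a most rewarding action elsewhere. For such a $\pi$, let $\pi'$ be a Pareto optimal policy with $v_j^{\pi'}\ge v_j^\pi$ for all $j$. Put
$$K_j=\frac{\gamma}{1-\gamma}\,\nu\cdot\big(\tilde r_j^{\pi'}-\tilde r_j^\pi\big).$$
Evaluating (7) at $\top$ shows that $K_j\ge0$.

In the average case, $\pi'$ can improve on the reward of $\pi$ only on $X$, and by at most $\xi$ in each state. Since $\nu_s=1/(2n)$ on $X$,
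$$K_\downarrow+K_\uparrow=2K_{\rm av}\le\frac{\gamma k\xi}{n(1-\gamma)}<\frac\gamma{16}.$$

Suppose that $\pi'$ and $\pi$ choose different types in some $s\in X$. In one extreme scenario $j$, the modified reward of $s$ then drops by at least $\gamma G/4-\xi\ge\gamma/16>K_j$. By (7) the value of $s$ drops as well, which is a contradiction.

Thus $\pi'$ agrees with $\pi$ on $X$, and there are at least $2^k$ Pareto optimal policies. ∎
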